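\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Passive Integrators that Commute with Interconnection:\\
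Classification and Sharp Order Barriers\\ for Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the one-step discretizations of smooth port-Hamiltonian systems on $\R^n$ that exchange $k$ samples per port and step, are passive with respect to the Hamiltonian, and commute with constant interconnection and damping injection. We also assume affine covariance, and that steps with a constant right-hand side are uniquely defined and continuous in the data. No formula for the method is assumed. After redundant samples are discarded and the others are mixed orthogonally, every such method evaluates the structure matrices at one stage point per sample and replaces the gradient by generalized line integrals. For $k=1$ only the average vector field scheme with a Mickens denominator function remains.

Four sharp barriers follow for this class. The order is at most $2k$. At most $k$ pairs of resolved modes are integrated exactly. The order is at most four if there are no spurious fixed points. It is at most two if the method uses no higher derivatives of the Hamiltonian and its steps are unique for all uniformly convex Hamiltonians with constant structure matrices. A scheme with $k$ denominator functions attains the first two bounds simultaneously.
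\end{abstract}

\noindent\textbf{Keywords:} port-Hamiltonian systems, interconnection, passivity, discrete gradients, nonstandard finite differences, order barriers.

\noindent\textit{2020 Mathematics Subject Classification:} 65L06, 65L12, 65P10, 93C10.

\section{Introduction}

A \emph{port-Hamiltonian (pH) system} in input--state--output form is given by
\begin{equation}\label{eq:ph}
 \dot x=S(x)\nabla H(x)+G(x)u,\qquad y=G(x)^\top\nabla H(x),\qquad S=J-R,
\end{equation}
with $J=-J^\top$ and $R=R^\top\succeq0$. Such systems are passive, $\dot H\le y^\top u$. They are also modular: joining ports to each other or to resistors gives another system of the same form \cite{SJ}. A time discretization should ideally keep both properties. It should be passive, and discretizing the components before connecting them should give the same result as discretizing the whole network.

Several schemes with one or both properties are known. Exact energy balances are provided by the \emph{average vector field} (AVF) method \cite{QM} and by its higher-order versions \cite{BIT10,CH,Hairer}. Celledoni and H{\o}iseth \cite{CHo} add ports to these schemes, with several samples of $u$ and $y$ per step, and study their interconnection. Composability is also treated by Aoues et al.\ \cite{Aoues}; Latussek, Kinon and Betsch \cite{LKB} verify it for a midpoint discretization of multibody systems; and Ngotiaoco \cite{Ngo} proves it for the classical Runge--Kutta method. Further energy-consistent schemes of high order are given in \cite{GKT,KL,LMMS}.

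The \emph{nonstandard finite difference} (NSFD) approach \cite{AL,Mickens} asks in addition for correct dynamics at every step size $h$. Ehrhardt and Hoang \cite{EH} combine it with discrete gradients. Their PH-NSFD scheme replaces $h$ by a denominator function $\phi(h)$, and the choice
\begin{equation}\label{eq:tanh}
 \phi_\lambda(h)=\frac2\lambda\tanh\Bigl(\frac{\lambda h}2\Bigr)
\end{equation}
makes it exact for the mode $\lambda$. They observe that coupled components should share their denominator, and that the three-stage Gauss method has spurious fixed points. To fit several modes they pass to matrix denominators computed from the whole system. These observations raise the question of which limitations belong to a particular scheme and which are forced by passivity and modularity.

Existing characterizations do not answer this question. Those of energy-preserving methods work inside a given ansatz, such as Runge--Kutta methods \cite{COS} or polynomial continuous-stage methods \cite{MB}. The closest in spirit is the theorem of McLachlan, Modin, Munthe-Kaas and Verdier \cite{MMMV} that B-series methods are the affine equivariant ones. It concerns the Taylor expansion of a method for closed systems. Here we determine the step equations themselves, for open systems and on all solution branches.

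We call a method \emph{modular passive} if it satisfies the five axioms of Definition~\ref{def:axioms}. These are passivity, compatibility with constant feedback, compatibility with products, affine covariance, and regularity of steps with a constant right-hand side. The main contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item \emph{Sampling.} The first two axioms alone imply that a step with $k$ samples per port sees $J$ and $R$ at no more than $k$ points (Theorem~\ref{thm:sampling} and Corollary~\ref{cor:points}).
\item \emph{Classification.} Up to redundant samples and orthogonal mixing, the modular passive methods are the generalized line-integral schemes of Definition~\ref{def:gli} (Theorem~\ref{thm:main}). For $k=1$ this gives the AVF version of the scheme of \cite{EH}. Both the discrete gradient and the positive scalar denominator are thus consequences of the axioms.
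\item \emph{Barriers.} Every modular passive method obeys the bounds in Table~\ref{tab}, and each bound is attained.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Sharp bounds for modular passive methods with $k$ samples. A mode $\lambda$ is resolved unless it is imaginary with $h|\lambda|\ge\pi$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
additional requirement & bound & attained by\\
\midrule
none & order $\le2k$ & Theorem~\ref{thm:optimal}\\
none & $\le k$ exact resolved pairs $\pm\lambda\neq0$ & the same scheme\\
no spurious fixed points & order $\le4$ & the same scheme, $k=2$\\
Hessian-free, unconditionally unique & order $\le2$ & AVF steps (Theorem~\ref{thm:two})\\
\bottomrule
\end{tabular}
\end{table}

Once the classification is known, the first three bounds reduce to rational approximation. The bounds $2k$ and $4$ are counterparts of classical results of Wanner, Hairer and N{\o}rsett \cite{WHN} and of Hairer, Iserles and Sanz-Serna \cite{HIS}. The last bound is a nonlinear phenomenon. It shows that second order is the best possible for a Hessian-free modular passive method without step-size restriction, however many samples it uses.

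The paper is organized as follows. Sections~\ref{sec:axioms} and~\ref{sec:gli} introduce the axioms and the schemes. The sampling theorem is proved in Section~\ref{sec:sampling} and the classification in Section~\ref{sec:class}. Section~\ref{sec:barriers} contains the barriers and Section~\ref{sec:construction} the optimal schemes.

\section{Port-Hamiltonian Systems and Modular Methods}\label{sec:axioms}

A \emph{system} is a triple $\Sigma=(H,S,G)$ of $C^\infty$ maps on some $\R^n$, with values in $\R$, $\R^{n\times n}$ and $\R^{n\times m}$, such that $S+S^\top\preceq0$. It is \emph{closed} if $m=0$ and \emph{lossless} if $S=-S^\top$. We use three operations.

The \emph{product} $\Sigma_1\times\Sigma_2$ has the Hamiltonian $H_1(x_1)+H_2(x_2)$ and block diagonal $S$ and $G$. For constant matrices $K,B$ with $K+K^\top\preceq0$, the \emph{feedback} $u=Ky+Bv$ with new output $B^\top y$ gives
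\[
 \Sigma^{K,B}=(H,\ S+GKG^\top,\ GB).
\]
The skew-symmetric part of $K$ is a power-preserving interconnection, and its symmetric part injects damping. An invertible \emph{affine map} $T(x)=Lx+c$ gives $T_*\Sigma=(H,LSL^\top,LG)\circ T^{-1}$.

We write $\ip UY=\operatorname{tr}(U^\top Y)$, $U_r$ for the $r$-th column of $U$, and $(A;B)$ for $A$ stacked above $B$.

\begin{definition}[Method with $k$ samples]
A \emph{method} $\cM$ assigns to every system $\Sigma$ a set $\cM(\Sigma)$ of \emph{steps} $(x,U,x^+,Y)$, where $x,x^+\in\R^n$ and $U,Y\in\R^{m\times k}$.
\end{definition}

For an implicit scheme, $\cM(\Sigma)$ consists of all solutions of the step equations. The step size is part of $\cM$, and in a family $(\cM_h)_{h>0}$ the dependence on $h$ is arbitrary. A family has \emph{order} $p\ge1$ if for every closed system and every $x$ there are steps with $x^+=x(h)+\cO(h^{p+1})$, where $x(\cdot)$ is the solution starting at $x$.

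\begin{definition}[Modular passive method]\label{def:axioms}
A method is \emph{modular passive} if the following hold.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item \emph{Passivity.} Every step satisfies $H(x^+)-H(x)\le\ip UY$.
\item \emph{Feedback.} $(x,U',x^+,Y')\in\cM(\Sigma^{K,B})$ if and only if there is a $Y$ with $Y'=B^\top Y$ and $(x,KY+BU',x^+,Y)\in\cM(\Sigma)$.
\item \emph{Products.} $\cM(\Sigma_1\times\Sigma_2)=\cM(\Sigma_1)\times\cM(\Sigma_2)$.
\item \emph{Affine covariance.} $(x,U,x^+,Y)\in\cM(\Sigma)$ if and only if $(Tx,U,Tx^+,Y)\in\cM(T_*\Sigma)$.
\item \emph{Free steps.} If $S=0$ and the matrix function $GU$ is constant, there is exactly one step with given $(x,U)$, called a \emph{free step}. For fixed $(x,U)$ it depends continuously on such $(H,G)$, with respect to $C^\infty$ convergence on compact sets.
\end{enumerate}
\end{definition}

A supply $h\sum_r\beta_ry_r^\top u_r$ with weights $\beta_r>0$, as in \cite{CHo}, takes the form in (M1) when $u_r$ and $y_r$ are multiplied by $(h\beta_r)^{1/2}$. Axioms (M2) and (M3) say that discretization commutes with interconnection, the coupling law being imposed on each sample. Axiom (M5) concerns only steps whose right-hand side does not depend on the state.

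\section{Generalized Line-Integral Schemes}\label{sec:gli}

\begin{definition}[GLI scheme]\label{def:gli}
Let $b,a_1,\dots,a_k\in\R^k$, and let $\mu_1,\dots,\mu_k$ be compactly supported distributions on $\R^k$ such that
\begin{equation}\label{eq:div}
 \sum_{r=1}^k\mu_r(\partial_r\psi)=\psi(b)-\psi(0)\qquad\text{for all }\psi\in C^\infty(\R^k).
\end{equation}
The steps of the \emph{generalized line-integral (GLI) scheme} are the tuples $(x,U,x^+,Y)$ for which there is an $F\in\R^{n\times k}$ with
\begin{equation}\label{eq:gli}
\begin{gathered}
 X_r=x+Fa_r,\qquad E_r=\mu_r\bigl(\theta\mapsto\nabla H(x+F\theta)\bigr),\qquad x^+=x+Fb,\\
 F_r=S(X_r)E_r+G(X_r)U_r,\qquad Y_r=G(X_r)^\top E_r,\qquad r=1,\dots,k.
\end{gathered}
\end{equation}
\end{definition}

The basic example is $\mu_r(\psi)=\int_0^1\psi(\gamma(t))\gamma_r'(t)\,\dd t$ for a curve $\gamma$ from $0$ to $b$. In general, \eqref{eq:div} says that $\mu$ is a one-dimensional de Rham current with boundary $\delta_b-\delta_0$.

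\begin{proposition}[Exact power balance and modularity]\label{prop:gli}
Every GLI scheme is modular passive, and its steps satisfy
\begin{equation}\label{eq:pb}
 H(x^+)-H(x)=\ip UY-\sum_rE_r^\top R(X_r)E_r .
\end{equation}
\end{proposition}
\begin{proof}
With $\psi(\theta)=H(x+F\theta)$, condition \eqref{eq:div} gives $H(x^+)-H(x)=\sum_rF_r^\top E_r$. This yields \eqref{eq:pb} and (M1). For $\Sigma^{K,B}$ the equation for $F_r$ is
\[
 F_r=S(X_r)E_r+G(X_r)\bigl(KG(X_r)^\top E_r+BU_r'\bigr),
\]
which is (M2). For a product the equations decouple. Under $T$ they are invariant with $F\mapsto LF$ and $E_r\mapsto L^{-\top}E_r$. In the situation of (M5) they reduce to $F=GU$.
\end{proof}

\section{The Sampling Theorem}\label{sec:sampling}

In this section $\cM$ is only assumed to satisfy (M1) and (M2). The idea is that different feedback matrices can produce the same closed loop, and the method must not distinguish between them.

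\begin{lemma}[Feedback of arbitrary sign]\label{lem:K}
Let $K$ be any constant matrix such that $\Sigma=(H,S,G)$ and $\Sigma'=(H,S+GKG^\top,G)$ are both systems. Then $(x,U,x^+,Y)\in\cM(\Sigma')$ if and only if $(x,U+KY,x^+,Y)\in\cM(\Sigma)$.
\end{lemma}
\begin{proof}
For large $c>0$ the feedbacks $-cI$ and $K-cI$ are admissible, and $(\Sigma')^{-cI,I}=\Sigma^{K-cI,I}$. By (M2), both statements say that $(x,U+cY,x^+,Y)$ is a step of this system.
\end{proof}

Fix $H$. The letter $\cL$ always denotes a finite-dimensional space of smooth vector fields on $\R^n$ that contains the constant fields. For a linear map $\cY\colon\cL\to\R^{1\times k}$ and a matrix function $G$ with columns $g_i\in\cL$, let $\cY(G)$ be the matrix with rows $\cY(g_i)$.

\begin{definition}[$\cL$-steps]
Let the columns of $G_\cL$ be a basis of $\cL$, and let $V=G_\cL U$. We call $(x,V,x^+,\cY)$ an \emph{$\cL$-step} if $(x,U,x^+,\cY(G_\cL))\in\cM(H,0,G_\cL)$. We call it a \emph{complete step} if $\cY$ is defined on all smooth vector fields and gives an $\cL$-step for every $\cL$ containing the columns of $V$.
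\end{definition}

Thus $V$ is the $n\times k$ matrix of driving vector fields, and $\cY(g)$ lists the output samples at a port with vector field $g$.

\begin{lemma}\label{lem:L}
\begin{enumerate}[label=(\alph*)]
\item Let $\cL$ contain the columns of $S$ and $G$. Then $(x,U,x^+,Y)\in\cM(H,S,G)$ if and only if there is an $\cL$-step $(x,V,x^+,\cY)$ with $Y=\cY(G)$ and $V=S\,\cY(I)+GU$.
\item Let $\cL\subset\cL'$, and let the columns of $V$ lie in $\cL$. Then the $\cL$-steps with this $V$ are exactly the restrictions of $\cL'$-steps.
\item Let $(x,V,x^+,\cY)$ be an $\cL$-step, and let $g,g',\chi g,\chi g'\in\cL$ for a smooth function $\chi$. Then
\begin{equation}\label{eq:gram}
 \ip{\cY(\chi g)}{\cY(g')}=\ip{\cY(g)}{\cY(\chi g')},
\end{equation}
and adding $\chi g\,\cY(g')-g\,\cY(\chi g')$ to $V$ gives another $\cL$-step.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S=0$, write $G=G_\cL B$; then (a) is (M2) with $K=0$. This case shows that the definition does not depend on the basis, and it gives (b).

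For general $S$, put $\hat G=[I,S,G]$. By (M2), the steps of $(H,S,G)$ are obtained from the steps of $(H,S,\hat G)$ with input $(0;0;U)$ by keeping the last output block. We have $S=\hat GK\hat G^\top$, where the only nonzero block of $K$ is $K_{21}=I$. Lemma~\ref{lem:K} and the case $S=0$ now give (a).

For (c), let $G$ have the columns $\chi g,g',g,\chi g'$, followed by a basis of $\cL$. Write $V=GU$ and $Y=\cY(G)$. Let $K_{12}=1$, $K_{34}=-1$, and let all other entries of $K$ vanish. Then $GKG^\top=0$. By Lemma~\ref{lem:K}, $(x,U+tKY,x^+,Y)$ is a step of $(H,0,G)$ for every $t\in\R$. The case $t=1$ is the second assertion. By (M1), $\ip UY+t\ip{KY}Y$ is bounded below in $t$. Hence $\ip{KY}Y=0$, which is \eqref{eq:gram}.
\end{proof}

Identity \eqref{eq:gram} says that multiplication by a function acts symmetrically on the outputs. This allows the spectral argument familiar from moment problems. We also use Hadamard's lemma: a smooth map that vanishes at $X$ has the form $\sum_i(x_i-X_i)g^i$ with smooth $g^i$.

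\begin{theorem}[Sampling]\label{thm:sampling}
\begin{enumerate}[label=(\alph*)]
\item Every $\cL$-step extends to a complete step for which
\begin{equation}\label{eq:sampling}
 \cY(g)=\sum_{r=1}^d\bigl(g(X_r)^\top e_r\bigr)w_r ,
\end{equation}
where $d\le k$, $X_r,e_r\in\R^n$, and the row vectors $w_r$ are an orthonormal basis of $\ran\cY$.
\item Let a complete step have such a representation, and let $v_r$ be smooth vector fields with $v_r(X_r)=0$. Then adding $\sum_rv_rw_r$ to $V$ gives another complete step.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:L}(b), the step extends to every larger finite-dimensional space. Choose an extension for which $d=\dim\ran\cY$ is maximal. Further extensions then have the same range. Choose fields $g_r$ such that the $w_r=\cY(g_r)$ are an orthonormal basis of it, and extend the step to all fields $x_ig_r$ and $x_ix_jg_r$. By \eqref{eq:gram}, the matrices $M_i=(\ip{\cY(x_ig_r)}{w_s})_{r,s}$ are symmetric, and
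\[
 (M_iM_j)_{rs}=\ip{\cY(x_ig_r)}{\cY(x_jg_s)}=\ip{\cY(x_ix_jg_r)}{w_s}.
\]
So they commute. After an orthogonal recombination of the $g_r$ they are diagonal. This means that there are points $X_r$ with
\begin{equation}\label{eq:eigen}
 \cY\bigl((x_i-X_{r,i})g_r\bigr)=0\qquad\text{for all }i,r.
\end{equation}
Put $e_r=\cY(I)w_r^\top$. Consider any further extension and a field $g$ in its domain. Write $g-g(X_r)=\sum_i(x_i-X_{r,i})g^i$ and extend once more, to the $g^i$ and the summands. By \eqref{eq:gram} and \eqref{eq:eigen}, the output of each summand is orthogonal to $w_r$. Hence $\ip{\cY(g)}{w_r}=g(X_r)^\top e_r$. Thus every further extension is given by \eqref{eq:sampling}. Since extensions exist, \eqref{eq:sampling} defines a complete step.

(b) Choose $g_r$ with $\cY(g_r)=w_r$. Then \eqref{eq:sampling} implies \eqref{eq:eigen}. By Lemma~\ref{lem:L}(c) with $\chi=x_i-X_{r,i}$ and $g'=g_r$, we may add $(x_i-X_{r,i})g\,w_r$ to $V$, for any $g$. Each $v_rw_r$ is a sum of such terms.
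\end{proof}

\begin{corollary}[At most $k$ stage points]\label{cor:points}
For every step of $(H,S,G)$ there are at most $k$ points such that it is also a step of every system $(H,S',G)$ with $S'=S$ at these points.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:L}(a) with Theorem~\ref{thm:sampling}, taking $v_r=(S'-S)e_r$.
\end{proof}

\section{Classification of Modular Passive Methods}\label{sec:class}

From now on $\cM$ satisfies (M1)--(M5).

\subsection{Free Steps}

By (M5), for every $H$, $x$ and constant $F\in\R^{n\times k}$ there is exactly one complete step with $V=F$. We also call it a free step, and denote its output map by $\cY_{H,x,F}$. Both $x^+$ and $\cY_{H,x,F}(g)$ are continuous in $(H,F,g)$, as one sees by taking $G=[F,g]$ and $U=(I;0)$. Axioms (M3) and (M4) carry over to free steps.

The next lemma passes from invertible to arbitrary affine maps by scaling. A similar passage, for closed systems and formal series, is central to \cite{MMMV}.

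\begin{lemma}[Naturality]\label{lem:nat}
\begin{enumerate}[label=(\alph*)]
\item If $H$ does not depend on a group $\zeta$ of coordinates, then $\cY_{H,x,F}(g)=0$ for every field $g$ that has only $\zeta$-components.
\item There is a $b\in\R^k$ such that $x^+=x+Fb$ for all free steps.
\item Let $T(\eta)=L\eta+c$ be any affine map $\R^l\to\R^n$, and let $g\circ T=Lg'$. Then $\cY_{H,Tx',LF'}(g)=\cY_{H\circ T,x',F'}(g')$.
\item $\cY_{H,x,F}(g)$ is linear in $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a constant field $v$, (M4) gives $\cY_{0,x,F}(v)=\varepsilon\cY_{0,0,\varepsilon F}(v)$, which tends to $0$ with $\varepsilon$. By (M3), the claim therefore holds for constant $g=v$. For $g=\chi v$, identity \eqref{eq:gram} gives $|\cY(\chi v)|^2=\ip{\cY(\chi^2v)}{\cY(v)}=0$.

(b) Let $b$ be the endpoint of the free step on $\R^k$ with $H=0$, $x=0$, $F=I$. Take its product with the given free step, with coordinates $\theta$ on $\R^k$ and $\xi$ on $\R^n$. In the coordinates $\zeta=(\xi-x-F\theta)/\varepsilon$ and $\theta$, this is the free step from the origin with driving matrix $(0;I)$ and Hamiltonian $H(x+F\theta+\varepsilon\zeta)$. Its endpoint has $\zeta^+=(x^+-x-Fb)/\varepsilon$. By continuity $\zeta^+$ converges as $\varepsilon\to0$, so the numerator vanishes.

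(c) Take the product of the free steps with data $(H,Tx',LF')$ and $(0,x',F')$. By (a), its output for the field $(g(\xi);g'(\eta))$ is $\cY_{H,Tx',LF'}(g)$. In the coordinates $\zeta=(\xi-T\eta)/\varepsilon$ and $\eta$, the initial point is $(0;x')$ and the driving matrix is $(0;F')$. The Hamiltonian and the field become
\[
 H(T\eta+\varepsilon\zeta),\qquad
 \Bigl(\frac{g(T\eta+\varepsilon\zeta)-g(T\eta)}{\varepsilon};\ g'(\eta)\Bigr).
\]
They converge to $H(T\eta)$ and $(Dg(T\eta)\zeta;g'(\eta))$. By (a) and (M3), the output in the limit is $\cY_{H\circ T,x',F'}(g')$.

(d) Apply (c) to the diagonal map $\eta\mapsto(\eta;\eta)$, the Hamiltonian $H_1(\xi_1)+H_2(\xi_2)$ and the field $(g(\xi_1);g(\xi_2))$. With (M3) this gives additivity in $H$. Continuity then gives linearity.
\end{proof}

Let $W_0\subset\R^{1\times k}$ be the span of all outputs $\cY_{H,x,F}(g)$ of free steps, and let $\kappa=\dim W_0$. We call sample directions orthogonal to $W_0$ \emph{redundant}.

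\begin{lemma}[Form of the free steps]\label{lem:free}
There are an orthonormal basis $w_1,\dots,w_\kappa$ of $W_0$, points $a_r\in\R^k$ and nonzero compactly supported distributions $\mu_r$ on $\R^k$ such that, for all data,
\begin{equation}\label{eq:free}
 \cY_{H,x,F}(g)=\sum_{r=1}^\kappa g(x+Fa_r)^\top\mu_r\bigl(\nabla H(x+F\theta)\bigr)\,w_r .
\end{equation}
\end{lemma}
\begin{proof}
On a space $\R^k\times\R^l$ with coordinates $(\theta,\zeta)$, abbreviate $\cY_H=\cY_{H,0,(I;0)}$. For $l=1$ and $\alpha,\psi\in C^\infty(\R^k)$, define the bilinear map
\[
 \cB(\alpha,\psi)=\cY_{\zeta\psi(\theta)}\bigl((0;\alpha(\theta))\bigr).
\]
For $l=n$, put $T_\varepsilon(\theta,\zeta)=x+F\theta+\varepsilon\zeta$. Parts (c), (d) and (a) of Lemma~\ref{lem:nat} give
\[
 \cY_{H,x,F}(g)=\cY_{H\circ T_\varepsilon}\bigl((0;\varepsilon^{-1}g\circ T_\varepsilon)\bigr)
 =\cY_{(H\circ T_\varepsilon-H\circ T_0)/\varepsilon}\bigl((0;g\circ T_\varepsilon)\bigr).
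\]
As $\varepsilon\to0$, the last Hamiltonian tends to $\sum_i\zeta_i\,\partial_iH(x+F\theta)$. Applying Lemma~\ref{lem:nat}(c) to the projections $(\theta,\zeta)\mapsto(\theta,\zeta_i)$, we obtain
\begin{equation}\label{eq:B}
 \cY_{H,x,F}(g)=\sum_{i=1}^n\cB\bigl(g_i(x+F\theta),\ \partial_iH(x+F\theta)\bigr).
\end{equation}
In particular, the values of $\cB$ span $W_0$. For $H=\zeta_1\psi(\theta)+\zeta_2\tilde\psi(\theta)$, identities \eqref{eq:B} and \eqref{eq:gram} give
\[
 \ip{\cB(\chi\alpha,\psi)}{\cB(\tilde\alpha,\tilde\psi)}=\ip{\cB(\alpha,\psi)}{\cB(\chi\tilde\alpha,\tilde\psi)} .
\]
Hence $\cB(\alpha,\psi)\mapsto\cB(\chi\alpha,\psi)$ extends to a well-defined symmetric operator on $W_0$. These operators commute, so they have a common orthonormal eigenbasis $w_r$. The eigenvalue on $w_r$, as a function of $\chi$, is a unital algebra homomorphism $C^\infty(\R^k)\to\R$. By Hadamard's lemma it is the evaluation at a point $a_r$. Therefore
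\[
 \cB(\alpha,\psi)=\sum_r\alpha(a_r)\mu_r(\psi)w_r,\qquad\mu_r(\psi):=\ip{\cB(1,\psi)}{w_r}.
\]
The functional $\mu_r$ is linear and continuous on $C^\infty(\R^k)$, that is, a compactly supported distribution. It is nonzero because $w_r\in W_0$.
\end{proof}

\subsection{General Steps}

\begin{theorem}[Classification]\label{thm:main}
Let $\cM$ be a modular passive method with $k$ samples. There are a GLI scheme with $\kappa\le k$ samples and a matrix $O\in\R^{\kappa\times k}$, whose rows are an orthonormal basis of $W_0$, with the following property. For every system $\Sigma$ and every $U\in\R^{m\times\kappa}$, the steps in $\cM(\Sigma)$ with input $UO$ are exactly the tuples $(x,UO,x^+,YO)$ such that $(x,U,x^+,Y)$ is a step of the GLI scheme.

In particular, $\cM$ coincides with a GLI scheme on all closed systems. If there are no redundant samples, then $O$ is orthogonal and this describes all steps of $\cM$.
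\end{theorem}
\begin{proof}
Let $O$ have the rows $w_r$ of Lemma~\ref{lem:free}. A product of finitely many free steps gives a free step whose output map has range $W_0$. We call it the \emph{reference step}. Let $F_0$ be its driving matrix and $\cL_0$ a space on which its output map is already onto $W_0$. Let $\cL$ contain the columns of $S$ and $G$.

\emph{Every step solves the scheme.} Take a step of $\Sigma$ with input $UO$. Lemma~\ref{lem:L}(a) gives an $\cL$-step $(x,V,x^+,\cY)$ with $V=S\,\cY(I)+GUO$. By (M3), its product with the reference step is an $(\cL\oplus\cL_0)$-step. Extend this by Theorem~\ref{thm:sampling}(a) to a complete step $(\tilde x,(V;F_0),\tilde x^+,\tilde\cY)$, with points $\tilde X_s$ and basis $\tilde w_s$.

The rows of $V$ lie in $\ran\cY+W_0\subset\ran\tilde\cY$. Thus $V=\sum_sV\tilde w_s^\top\tilde w_s$, and Theorem~\ref{thm:sampling}(b) allows us to replace $V$ by the constant matrix
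\[
 F=\sum_sV(\tilde X_s)\,\tilde w_s^\top\tilde w_s
\]
without changing $\tilde x^+$ or $\tilde\cY$. Here $V$ is regarded as a function on the product space. The resulting step is free, with driving matrix $\tilde F=(F;F_0)$. Consequently $x^+=x+Fb$, $\cY=\cY_{H,x,F}$ on $\cL$, and $\ran\tilde\cY=W_0$.

We now have two representations of $\tilde\cY$, namely \eqref{eq:sampling} and \eqref{eq:free}. For a function $\chi$ on the product space, consider right multiplication by
\[
 \sum_s\chi(\tilde X_s)\,\tilde w_s^\top\tilde w_s\qquad\text{and by}\qquad
 \sum_r\chi(\tilde x+\tilde Fa_r)\,w_r^\top w_r .
\]
Both maps send $\tilde\cY(g)$ to $\tilde\cY(\chi g)$ and vanish on $W_0^\perp$, so the two matrices are equal. Taking for $\chi$ the entries of $V$, we find $F=\sum_rV(X_r)w_r^\top w_r$ with $X_r=x+Fa_r$. With $E_r=\mu_r(\nabla H(x+F\theta))$ this means
\begin{equation}\label{eq:derived}
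 F=\sum_r\bigl(S(X_r)E_r+G(X_r)U_r\bigr)w_r,\qquad \cY(G)=\sum_rG(X_r)^\top E_r\,w_r .
\end{equation}

\emph{Every solution is a step.} Let $F$ satisfy the first equation in \eqref{eq:derived}, and put $V=S\,\cY_{H,x,F}(I)+GUO$. Then $V-F=\sum_rv_rw_r$ with $v_r(X_r)=0$. The product of the free step $(H,x,F)$ with the reference step has output range $W_0$. So Theorem~\ref{thm:sampling}(b) applies to its representation \eqref{eq:free} and replaces $F$ by $V$. Restricting to $\cL\oplus\cL_0$ and using (M3) and Lemma~\ref{lem:L}(a), we obtain the required step of $\Sigma$.

\emph{The data satisfy \eqref{eq:div}.} In \eqref{eq:derived} we have $F=F'O$ with $F'\in\R^{n\times\kappa}$. Replace $b$, $a_r$ and $\mu_r$ by their images under $\theta\mapsto O\theta$. Then \eqref{eq:derived} becomes \eqref{eq:gli} for $F'$. For the system $(\psi,0,I)$ on $\R^\kappa$ with $x=0$ and $U=I$, axiom (M1) reads $\psi(b)-\psi(0)\le\sum_r\mu_r(\partial_r\psi)$. Replacing $\psi$ by $-\psi$ gives equality.
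\end{proof}

By \eqref{eq:pb}, a modular passive method therefore conserves $H$ on closed lossless systems, although (M1) is only an inequality.

\begin{corollary}[Uniqueness of the AVF-based PH-NSFD scheme]\label{cor:one}
Let $k=\kappa=1$. Then there are constants $\phi>0$ and $\vartheta\in\R$ such that, after a common rescaling of input and output, the method is
\[
 \frac{x^+-x}{\phi}=S(X)\overline\nabla H+G(X)u,\qquad y=G(X)^\top\overline\nabla H,
\]
where $X=x+\vartheta(x^+-x)$ and $\overline\nabla H=\int_0^1\nabla H(x+t(x^+-x))\,\dd t$. Its supply is $\phi\,y^\top u$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:div} forces $\mu_1(\psi)=\int_0^b\psi$. Since $\mu_1\neq0$, we have $b\ne0$, and $E_1=b\overline\nabla H$. Put $\phi=b^2$, $\vartheta=a_1/b$, $U=bu$ and $Y=by$.
\end{proof}

Hence the other options in \cite{EH} cannot be modular passive methods with one sample. This applies to the Gonzalez and Itoh--Abe gradients, to endpoint averages of the structure matrices, and to system-dependent matrix denominators.

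\section{Order Barriers}\label{sec:barriers}

By Theorem~\ref{thm:main} it suffices to consider GLI schemes. We write $k$ for $\kappa$, since a smaller number of samples only strengthens the bounds.

\subsection{The Effective Denominator}

Put $\Lambda_{jr}=\mu_r(\theta_j)$. Taking $\psi=\theta_r$ and $\psi=\theta_j\theta_r$ in \eqref{eq:div} gives
\begin{equation}\label{eq:N}
 \mu_r(1)=b_r,\qquad\Lambda=\tfrac12bb^\top+N,\qquad N=-N^\top .
\end{equation}
For a closed linear system $\dot x=Ax$, with constant $S$ and quadratic $H$, the scheme reads
\begin{equation}\label{eq:linear}
 F=A(xb^\top+F\Lambda),\qquad x^+=x+Fb .
\end{equation}
Multiply by a left eigenvector of $A$ with eigenvalue $\lambda$, and denote the images of $x,x^+,F$ by $\xi,\xi^+,f$. With $\xi_{1/2}=(\xi+\xi^+)/2$ we get
\begin{equation}\label{eq:mode}
 f(I-\lambda N)=\lambda\xi_{1/2}b^\top,\qquad\xi^+-\xi=fb .
\end{equation}
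Write $b=\sum_\nu b_\nu$ as a sum of eigenvectors of $N$ with distinct eigenvalues $\iu\nu$. Then $(1-\iu\nu\lambda)fb_\nu=\lambda\xi_{1/2}|b_\nu|^2$. Since $|b_\nu|=|b_{-\nu}|$, it follows that
\begin{equation}\label{eq:Phi}
 \xi^+-\xi=\lambda\Phi(\lambda)\,\xi_{1/2},\qquad
 \Phi(\lambda)=\sum_\nu\frac{|b_\nu|^2}{1+\nu^2\lambda^2}=b^\top(I-\lambda N)^{-1}b,
\end{equation}
unless $\lambda$ is a pole of $\Phi$, in which case $\xi_{1/2}=0$. So the method acts on each mode as the midpoint rule with denominator $\Phi(\lambda)$. We call it \emph{exact} for $\lambda\neq0$ if $\Phi(\lambda)=\phi_\lambda(h)$, which means $\xi^+=e^{\lambda h}\xi$.

By \eqref{eq:Phi} and the partial fraction expansion of $\tanh$,
\begin{equation}\label{eq:stieltjes}
 \Phi(\lambda)=h\int\frac{\dd\tau(s)}{1+sh^2\lambda^2},\qquad
 \phi_\lambda(h)=h\int\frac{\dd\sigma(s)}{1+sh^2\lambda^2}.
\end{equation}
Here $\tau=h^{-1}\sum_\nu|b_\nu|^2\delta_{\nu^2/h^2}$, and $\sigma=\sum_{j\ge1}8s_j\delta_{s_j}$ with $s_j=((2j-1)\pi)^{-2}$. A mode $\lambda\in\C$ is \emph{resolved} if $1+sh^2\lambda^2\neq0$ for $0\le s\le\pi^{-2}$. This excludes only imaginary $\lambda$ with $h|\lambda|\ge\pi$.

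\subsection{Accuracy, Exact Modes and Spurious Fixed Points}

\begin{theorem}[Linear barriers]\label{thm:linear}
Let $(\cM_h)$ be a family of modular passive methods with $k$ samples.
\begin{enumerate}[label=(\alph*)]
\item For each $h$, the method is exact for at most $k$ pairs $\pm\lambda\ne0$ of resolved modes.
\item The order is at most $2k$.
\item Suppose that, for every $h$, no harmonic oscillator has a step with $x^+=x\neq0$. Then the order is at most $4$.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial $q(s)=\det(sI+h^{-2}N^2)$ has degree $k$ and vanishes on the support of $\tau$. It is nonnegative on $[0,\infty)$, because the positive eigenvalues of $-N^2$ have even multiplicity.

Let $\lambda_0,\dots,\lambda_l$ be nonzero resolved modes that are not poles of $\Phi$, with $l\ge\deg q$. Assume that the numbers $z_j=h^2\lambda_j^2$ are distinct and form a set closed under conjugation. Then $\varpi(s)=\prod_j(1+sz_j)$ is positive on $[0,\pi^{-2}]$. Expand $q/\varpi$ in partial fractions and integrate against $\sigma-\tau$. This gives
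\begin{equation}\label{eq:key}
 0<\int\frac q\varpi\,\dd\sigma=\sum_{j=0}^l\frac{q(-1/z_j)}{\prod_{i\ne j}(1-z_i/z_j)}\cdot\frac{\phi_{\lambda_j}(h)-\Phi(\lambda_j)}h .
\end{equation}
The inequality is strict because $\sigma$ has infinite support.

(a) The set of exact modes is closed under conjugation. More than $k$ exact pairs would make the right-hand side of \eqref{eq:key} vanish.

(b) Take $l=k$ and $\lambda_j=\iu\omega_j$ with fixed distinct $\omega_j>0$. Scale $q$ so that its largest coefficient has modulus one. For small $h$ the left-hand side of \eqref{eq:key} is at least $\int|q|\,\dd\sigma$. This is a norm on the polynomials of degree at most $l$, so it is bounded away from zero. If the order is $p$, then \eqref{eq:Phi} for the harmonic oscillators gives $\Phi(\lambda_j)-\phi_{\lambda_j}(h)=\cO(h^{p+1})$. The right-hand side is then $\cO(h^{p-2l})$, whence $p\le2l$.

(c) Suppose that $\tau$ has at least two atoms. Between two consecutive atoms, $t\mapsto\int(t-s)^{-1}\dd\tau(s)$ has a zero $t>0$. Then $\Phi(\iu\omega)=0$ for $h^2\omega^2=1/t$. Identify the oscillator of frequency $\omega$ with $\dot\xi=\iu\omega\xi$ on $\C$. System \eqref{eq:mode} has a solution with $\xi^+=\xi=1$: define $f$ on the $b_\nu$ by the formula before \eqref{eq:Phi}, and by zero on their orthogonal complement. This is excluded, so $\tau$ is concentrated at one point $s_*$. The proof of (b) now applies with $q=(s-s_*)^2$ and $l=2$.
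\end{proof}

\subsection{Unconditional Uniqueness}

Elementary stability in the NSFD sense requires a step map that is well defined for every step size \cite{AL,EH}. We only ask for uniqueness, and only in the most favorable nonlinear case.

\begin{definition}
A modular passive method is \emph{unconditionally unique} if every lossless system with constant $J,G$ and uniformly convex $H$ has at most one step for each $(x,U)$. It is \emph{Hessian-free} if the $\mu_r$ in Theorem~\ref{thm:main} are signed measures, so that it uses values of $\nabla H$ but no higher derivatives.
\end{definition}

\begin{lemma}[Radial components]\label{lem:radial}
Let a GLI scheme be Hessian-free and unconditionally unique. Then there are orthonormal coordinates on $\R^k$ in which each measure $\theta_r\mu_r$ has one sign.
\end{lemma}
\begin{proof}
We regard $\mu$ as an $\R^k$-valued measure. For a subspace $Z$, let $\pi\colon\R^k\to Z$ be the orthogonal projection, $\theta_Z=\pi\theta$ and $\mu_Z=\pi\mu$. Call $Z$ \emph{admissible} if the components of $\mu$ orthogonal to $Z$ are concentrated on $\{\theta_Z=0\}$. The space $\R^k$ is admissible. Let $Z\ne0$ be admissible. For a smooth function $Q$ on $\R^k$ whose values are operators on $Z$, put
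\[
 M(Q)=\int Q(\theta)\,\theta_Z\,\dd\mu_Z(\theta)^\top .
\]

\emph{Claim.} There is a symmetric operator $P\ne0$ on $Z$ with $\operatorname{tr}(PM(Q))\ge0$ whenever $Q$ is pointwise symmetric positive definite.

If $w^\top\mu_Z$ is concentrated on $\{\theta_Z=0\}$ for some nonzero $w\in Z$, take $P=ww^\top$. Otherwise the vectors $\int(v(\theta)^\top\theta_Z)\,\dd\mu_Z$, with $v$ smooth, fill $Z$. Hence $M(Q')=I$ for some $Q'$, not necessarily symmetric. The symmetric parts of the $M(Q)$ with $Q\succ0$ form a convex set. If it does not contain $0$, a separating hyperplane gives $P$. It remains to exclude that $M=M(Q)$ is skew-symmetric for some $Q\succ0$.

In that case define on $Z\times Z$
\[
 \hat Q=\begin{pmatrix}Q&Q'^\top\\Q'&Q'Q^{-1}Q'^\top+I\end{pmatrix}\succ0,\qquad
 J_0=\begin{pmatrix}0&I\\-I&M\end{pmatrix}=-J_0^\top .
\]
Modify $\hat Q$ away from the support of $\mu$ so that it remains positive definite and equals $I$ outside a compact set. For $\zeta\in Z\times Z$ let
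\[
 H(\theta,\zeta)=C_2|\theta|^2+\tfrac12\chi(\zeta)\,\zeta^\top\hat Q(\theta)\zeta+C_1\rho(|\zeta|^2).
\]
Here $\chi$ has compact support and equals $1$ for $|\zeta|\le2$. The function $\rho$ is smooth and convex, vanishes on $(-\infty,1]$, and has $\rho'\ge1$ on $[4,\infty)$. For large $C_1$ the block $\nabla^2_{\zeta\zeta}H$ is uniformly positive definite. The middle term has bounded second derivatives, so $H$ is uniformly convex once $C_2$ is large as well.

Take $J=\diag(0,J_0)$, $G=I$, $x=0$ and $U=(I;0;0)$. For small $t$, put $F=(I;t\pi;0)$. By admissibility, the $\zeta$-block of $E$ is $t(M\pi;\pi)$, and $J_0$ maps it to $(t\pi;0)$. So $F$ solves \eqref{eq:gli} for all small $t$, with different outputs $Y=E$. This contradicts uniqueness and proves the claim.

Write $\dd\mu_Z=m\,\dd|\mu|$. By continuity the claim also holds for $Q=\chi(\theta)vv^\top$ with smooth $\chi\ge0$ and $v\in Z$. Thus, $|\mu|$-almost everywhere, $(v^\top\theta_Z)(v^\top Pm)\ge0$ for all $v$. Where $\theta_Z\ne0$, this means $Pm=c\,\theta_Z$ with $c\ge0$.

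Use orthonormal eigenvectors of $P$ as coordinate vectors in $\ran P$, and let $Z'=\ker P$. If the coordinate $r$ has the eigenvalue $p_r\ne0$, then $p_r\theta_r\mu_r\ge0$. Moreover, at points with $\theta_Z\neq0$ and $m_r\ne0$ we have $c>0$, and hence $\theta_{Z'}=0$. So $Z'$ is admissible and has smaller dimension. Induction completes the proof.
\end{proof}

\begin{theorem}[Second-order barrier]\label{thm:two}
A Hessian-free, unconditionally unique modular passive method with $k$ samples satisfies
\begin{equation}\label{eq:const}
 |Nb|^2\le\frac1{12}\Bigl(1-\frac1{k^2}\Bigr)|b|^6 .
\end{equation}
Every family of such methods has order at most two. The composition of $k$ equal steps of Corollary~\ref{cor:one}, with $\phi=h/k$ and $\vartheta=\frac12$, is such a family. It has order two and gives equality in \eqref{eq:const}.
\end{theorem}
\begin{proof}
Use the coordinates of Lemma~\ref{lem:radial}, oriented so that all $b_r\ge0$. Conditions \eqref{eq:div} and \eqref{eq:const} are unaffected by this choice.

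\emph{The measures $\mu_r$ are nonnegative.} Test \eqref{eq:div} with functions of $\theta_r$ alone. This shows that the image of $\mu_r$ under $\theta\mapsto\theta_r$ is Lebesgue measure on $[0,b_r]$. Since $\theta_r\mu_r$ has one sign, $\mu_r$ vanishes on $\{\theta_r<0\}$ and is nonnegative on $\{\theta_r>0\}$. Next, test with $\varepsilon\arctan(\theta_r/\varepsilon)\chi(\theta)$ and let $\varepsilon\to0$. Dominated convergence gives $\int_{\{\theta_r=0\}}\chi\,\dd\mu_r=0$ for every smooth $\chi$. Hence $\mu_r\ge0$.

\emph{They are concentrated on the nonnegative orthant.} Let $\chi$ be smooth and nonincreasing, positive on $(-\infty,0)$ and zero on $[0,\infty)$. For $\psi=-\chi(\theta_j)\exp(-\sum_i\theta_i)$ we have $\psi(0)=\psi(b)=0$. Each $\partial_r\psi$ is nonnegative, and positive on $\{\theta_j<0\}$. By \eqref{eq:div}, all $\mu_r$ vanish on this set. Thus $\Lambda_{jr}\ge0$ for all $j,r$, and \eqref{eq:N} gives
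\begin{equation}\label{eq:entry}
 |N_{ij}|\le\tfrac12b_ib_j .
\end{equation}

\emph{Proof of \eqref{eq:const}.} Omit the indices with $b_i=0$. Put $p_i=b_i^2$ and $v_i=(Nb)_i/b_i$, and number the indices so that $v_i$ is nondecreasing. With $t_i=\frac12\bigl(\sum_{j<i}p_j-\sum_{j>i}p_j\bigr)$,
\[
 |Nb|^2=\sum_ip_iv_i^2=\sum_{i>j}(v_i-v_j)\,b_iN_{ij}b_j
 \le\frac12\sum_{i>j}(v_i-v_j)p_ip_j=\sum_ip_iv_it_i .
\]
The $t_i$ are the midpoints of consecutive intervals of lengths $p_i$ that partition $[-|b|^2/2,|b|^2/2]$. By the Cauchy--Schwarz inequality,
\[
 |Nb|^2\le\sum_ip_it_i^2=\frac1{12}\Bigl(|b|^6-\sum_ip_i^3\Bigr).
\]
Since $\sum_ip_i^3\ge|b|^6/k^2$, this proves \eqref{eq:const}.

\emph{The order.} For linear $H$ and constant $S$ the scheme gives $x^+=x+|b|^2S\nabla H$. So order one implies $|b|^2=\cO(h)$, and then $N=\cO(h)$ by \eqref{eq:entry}. Therefore
\[
 \Phi(\iu\omega)-\phi_{\iu\omega}(h)=\bigl(|b|^2-h\bigr)+\bigl(|Nb|^2-h^3/12\bigr)\omega^2+\cO(h^5).
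\]
Order three for two different frequencies would make both brackets $\cO(h^4)$. This contradicts \eqref{eq:const}.

\emph{Sharpness.} The composition is the GLI scheme of the polygon that runs a length $(h/k)^{1/2}$ in each coordinate direction in turn, with $a_r$ the midpoint of the $r$-th edge. It is consistent and symmetric, hence of order two. Here $N_{ij}=h/(2k)$ for $i<j$, which gives equality in \eqref{eq:const}. For uniformly convex $H$, the AVF gradient $g(z)$ between $x$ and $z$ is strictly monotone in $z$. Two solutions of a substep satisfy $z-z'=\phi J(g(z)-g(z'))$. Thus $(g(z)-g(z'))^\top(z-z')=0$ and $z=z'$.
\end{proof}

\begin{remark}[Schemes with Hessians]
Inequality \eqref{eq:const} can fail if Hessians are allowed. Let $k=2$, $b=(\sqrt h;0)$, $\nu=h/\sqrt{12}$ and
\[
 \mu_1(\psi)=\int_0^{\sqrt h}\psi(t,0)\,\dd t-\nu\,\partial_2\psi(0),\qquad\mu_2(\psi)=\nu\,\partial_1\psi(0).
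\]
Then \eqref{eq:div} holds and $|Nb|^2=h^3/12$. The difference of two solutions satisfies $\ip{\delta F}{\delta E}=0$, and the Hessian terms cancel in this product. As above, $\delta F_1=0$, and then $\delta F_2=\nu J\nabla^2H(x)\,\delta F_1=0$. So the scheme is unconditionally unique.
\end{remark}

\section{Construction of Optimal Denominator Functions}\label{sec:construction}

We now show that Theorem~\ref{thm:linear} is sharp, by giving each Legendre component its own denominator function.

\subsection{The Scheme with $k$ Denominators}

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. Let $c_r$ and $\beta_r$ be the nodes and weights of the $k$-point Gauss rule, and $\ell_r$ the Lagrange polynomials. For $\phi_0,\dots,\phi_{k-1}>0$, define
\[
 \mathcal Dv=\sum_{j=0}^{k-1}d_jP_j\int_0^1P_jv\,\dd t,\qquad d_j=(\phi_j/h)^{1/2}.
\]

\begin{definition}[Scheme with $k$ denominators]\label{def:kden}
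For a step from time $t_0$, seek an $\R^n$-valued polynomial $p$ of degree less than $k$ such that, with
\[
 z(t)=x+h\int_0^t\mathcal Dp,\qquad X=\mathcal Dz/d_0,\qquad e=\mathcal D(\nabla H\circ z),\qquad\bar u=\mathcal D\bigl(u(t_0+h\,\cdot)\bigr),
\]
we have
\begin{equation}\label{eq:kden}
 p=S(X)e+G(X)\bar u\qquad\text{at }t=c_1,\dots,c_k .
\end{equation}
Set $x^+=z(1)$ and $y=G(X)^\top e$.
\end{definition}

For $k=1$ this is the AVF-based scheme of \cite{EH}. For $\phi_j\equiv h$ it is the method of Cohen and Hairer \cite{CH}, with ports as in \cite{CHo}. Other fitted energy-preserving methods are constructed in \cite{LW,Miyatake,WW}.

The scheme is the GLI scheme given by the curve and the nodes
\[
 \gamma_r(t)=(h/\beta_r)^{1/2}\int_0^t\mathcal D\ell_r,\qquad a_r=(\mathcal D\gamma)(c_r)/d_0 .
\]
Indeed, $\mathcal D$ is symmetric on $L^2(0,1)$, so $\mu_r(\psi)=(h\beta_r)^{1/2}\mathcal D(\psi\circ\gamma)(c_r)$. We obtain \eqref{eq:gli} when $F_r,E_r,U_r,Y_r$ are $(h\beta_r)^{1/2}$ times the values of $p,e,\bar u,y$ at $c_r$. In particular,
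\begin{equation}\label{eq:bary}
 \mu_r(\theta)=b_ra_r,\qquad\text{and}\qquad U_r=b_ru^*\ \text{ for a constant input }u^*.
\end{equation}

To compute $\Phi$, pass from the orthonormal basis $\ell_r/\sqrt{\beta_r}$ to the basis $P_j$, as in the W-transformation \cite[Section~IV.5]{HW}. The curve becomes $\gamma_j(t)=\sqrt{\phi_j}\int_0^tP_j$. Then $b=(\sqrt{\phi_0},0,\dots,0)^\top$, and $N$ is tridiagonal with off-diagonal entries $\pm\sqrt{\alpha_j}$, where
\begin{equation}\label{eq:alpha}
 \alpha_j=\frac{\phi_{j-1}\phi_j}{4(4j^2-1)},\qquad j=1,\dots,k-1 .
\end{equation}
Consequently
\begin{equation}\label{eq:cf}
 \Phi(\lambda)=\cfrac{\phi_0}{1+\cfrac{\alpha_1\lambda^2}{1+\cfrac{\alpha_2\lambda^2}{1+\cdots}}},
\end{equation}
ending with $\alpha_{k-1}\lambda^2$. For $\phi_j\equiv h$ this is a convergent of Lambert's continued fraction for \eqref{eq:tanh}.

\subsection{Fitting $k$ Modes}

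Fix $\lambda_1,\dots,\lambda_k\in\C$ such that the list of the $\lambda_j^2$, with multiplicities, is closed under conjugation. The next lemma uses the classical quadrature construction of multipoint Pad\'e approximants \cite{GL}.

\begin{lemma}[Fitted denominators]\label{lem:fit}
For every $h$ at which all $\lambda_j$ are resolved, there are $\phi_0(h),\dots,\phi_{k-1}(h)>0$ such that $\Phi(\lambda_j)=\phi_{\lambda_j}(h)$ for all $\lambda_j\neq0$. They satisfy
\begin{equation}\label{eq:asym}
 \phi_j(h)=h\bigl(1+\cO(h^{2(k-j)})\bigr)\qquad(h\to0).
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $\varpi(s)=\prod_j(1+sh^2\lambda_j^2)$ is positive on $[0,\pi^{-2}]$. For even $k$, let $\varrho$ be the Gauss rule with $k/2$ nodes for the measure $\sigma/\varpi$. For odd $k$, take the Gauss--Radau rule with the node $0$ and $(k-1)/2$ further nodes. In both cases $\varrho$ is a positive measure on $[0,\pi^{-2}]$ and is exact up to degree $k-1$. Put $\tau=\varpi\varrho$. Exactness for the polynomials $\varpi(s)/(1+sh^2\lambda_j^2)$ shows that the two integrals in \eqref{eq:stieltjes} agree at each $\lambda_j$.

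Split each atom $s$ of $\tau$ equally between $\pm h\sqrt s$. The resulting symmetric measure has exactly $k$ atoms. Its Jacobi matrix is therefore of size $k$, with zero diagonal and positive off-diagonal entries $\sqrt{\alpha_j}$. Put $\phi_0=h\tau(\R)$ and solve \eqref{eq:alpha} recursively for the $\phi_j$. The scheme with these denominators has the measure $\tau$ in \eqref{eq:stieltjes}.

The coefficient of $s^l$ in $\varpi$ is $\cO(h^{2l})$. For $0\le j<k$, exactness of the rule thus gives
\[
 \int s^j\,\dd(\tau-\sigma)=\int s^j\varpi\,\dd(\varrho-\sigma/\varpi)=\cO(h^{2(k-j)}).
\]
Put $\hat\phi_0=\phi_0/h$ and $\hat\alpha_j=\alpha_j/h^2$. By \eqref{eq:cf}, the $j$-th moment of $\tau$ is $\hat\phi_0\hat\alpha_1\cdots\hat\alpha_j$ plus a polynomial in $\hat\phi_0,\hat\alpha_1,\dots,\hat\alpha_{j-1}$. By Lambert's continued fraction, the same formulas give the moments of $\sigma$ when $\hat\phi_0=1$ and $\hat\alpha_j=1/(4(4j^2-1))$. Induction on $j$ yields \eqref{eq:asym}.
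\end{proof}

\begin{theorem}[Optimal modular passive schemes]\label{thm:optimal}
With the denominators of Lemma~\ref{lem:fit}, the scheme of Definition~\ref{def:kden} is modular passive and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It has order $2k$ for every system. The local error is $\cO(h^{2k+1})$ also for smooth time-dependent inputs.
\item It is exact for the nonzero modes among $\pm\lambda_1,\dots,\pm\lambda_k$.
\item Every equilibrium $(x^*,u^*)$ of \eqref{eq:ph} is a fixed point. Suppose that the Jacobian $A$ of the vector field at this equilibrium is diagonalizable with spectrum in $\{0,\pm\lambda_1,\dots,\pm\lambda_k\}$. Then there is a smooth local solution branch through $x^*$ with derivative $e^{hA}$.
\item For $k=2$ and constant input, every step with $x^+=x$ starts at an equilibrium. For $\lambda_1=\lambda_2=0$ this holds for all $h>0$.
\end{enumerate}
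Hence all three bounds of Theorem~\ref{thm:linear} are attained.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:gli} gives modularity and passivity, and Lemma~\ref{lem:fit} gives (b).

(a) We refine the Legendre expansion argument of \cite{BIT12}. Call an $h$-dependent function $v$ on $[0,1]$ \emph{slow} if $v^{(i)}=\cO(h^i)$ for all $i\ge0$. Products and smooth functions of slow functions are slow. By Taylor's formula, the $j$-th Legendre coefficient $\hat v_j$ of a slow function is $\cO(h^j)$. Both $\mathcal D$ and interpolation at the $c_r$ preserve slowness.

Equation \eqref{eq:kden} is a fixed-point equation for $p$. On bounded sets its Lipschitz constant is $\cO(h)$, so for small $h$ it has a bounded solution. The iterates starting from $0$ are slow, and the $k$-th iterate differs from $p$ by $\cO(h^k)$. Since $\deg p<k$, the solution $p$ is slow. So are $z,X,e,\bar u$.

Write $u$ for $u(t_0+h\,\cdot)$. The nonlinear variation-of-constants formula gives
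\[
 x^+-x(t_0+h)=h\int_0^1W\delta\,\dd t,\qquad\delta=\mathcal Dp-S(z)\nabla H(z)-G(z)u .
\]
Here $W(t)$ is the derivative at $z(t)$ of the flow from time $t_0+th$ to time $t_0+h$. It is slow.

Call $\rho$ \emph{negligible} if $\rho=\cO(h^k)$ and $\int_0^1w\rho=\cO(h^{2k})$ for every slow $w$. Slow multiples of negligible functions are negligible. So is every function of size $\cO(h^{2k})$, in particular a product of two negligible functions.

If $v$ is slow, then $\mathcal Dv-v$ is negligible. To see this, let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $k$, so that
\[
 \mathcal Dv-v=\sum_{j<k}(d_j-1)\hat v_jP_j+(\Pi v-v).
\]
By \eqref{eq:asym}, the $j$-th coefficient is $\cO(h^{2k-j})$, while $\int wP_j=\cO(h^j)$. For the last term, $\Pi v-v=\cO(h^k)$ and $\int w(\Pi v-v)=\int(w-\Pi w)(\Pi v-v)=\cO(h^{2k})$.

Since also $d_0=1+\cO(h^{2k})$, the differences $\mathcal Dp-p$, $X-z$, $e-\nabla H(z)$ and $\bar u-u$ are negligible. By Taylor's formula, $\delta$ differs from $\delta_0=p-S(X)e-G(X)\bar u$ by a negligible function. Finally, $W\delta_0$ is slow and vanishes at the Gauss nodes, so its integral is $\cO(h^{2k})$. This proves (a).

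(c) By \eqref{eq:N} and \eqref{eq:bary}, $F=0$ solves \eqref{eq:gli} at $(x^*,u^*)$. The same identities give $\delta E_r=b_r\nabla^2H(x^*)\,\delta X_r$ for first variations. Including the variations of $S$ and $G$, we find $\delta F_r=b_rA\,\delta X_r$. This is \eqref{eq:linear} for the full Jacobian $A$.

Consider \eqref{eq:mode} for an eigenvalue $\lambda$ of $A$. By (b), $\xi^+=e^{\lambda h}\xi$; this is trivial for $\lambda=0$. The eigenvalues of $N$ are $\pm\iu h\sqrt s$, where $s\le\pi^{-2}$ runs through the atoms of $\tau$. As $\lambda$ is resolved, $I-\lambda N$ is invertible, so $\xi=0$ implies $f=0$. The implicit function theorem therefore applies, and the branch has the derivative $e^{hA}$.

(d) If $x^+=x$, then $\int_0^1p=0$. So $p$ is a multiple of $P_1$, and $z$ is symmetric about $t=\frac12$. Then $X$, $e$ and $\bar u$ are constant, and \eqref{eq:kden} gives $p(c_1)=p(c_2)$. Hence $p=0$ and $z\equiv x$. Now \eqref{eq:kden} reads $d_0\bigl(S(x)\nabla H(x)+G(x)u^*\bigr)=0$.
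\end{proof}

\section*{Conclusion}

Together with affine covariance and the regularity of free steps, passivity and compatibility with interconnection determine the form of a one-step method for pH systems. Apart from redundant samples and orthogonal mixing, the only freedom is a current joining two points of $\R^k$ and a choice of $k$ nodes. The number of samples bounds both the order and the number of exact resolved modes, and one denominator function per sample attains both bounds. Excluding spurious fixed points limits the order to four. For Hessian-free methods, unconditional uniqueness limits it to two.

The proofs use the axioms for all smooth Hamiltonians and for damping injection. They do not cover methods that are passive only for convex energies, that commute only with lossless interconnection, or that keep a memory of earlier steps.

\end{document}
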